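# Penalized Best Responses under Changing Traffic: Two Reroutings per Update and the Exact Amortized Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study non-linear single-path routing when flows arrive and depart and few flows may be rerouted. Link latencies are polynomials of degree at most $d\ge1$ with non-negative coefficients, and the cost is compared at all times with the optimum for the flows then present. We give a deterministic best-response algorithm that reroutes at most two flows after each arrival or departure, in the worst case. Its ratio is $(O(d^3))^{d+1}$ in every directed network. The same algorithm can keep the congestion of an $m$-link network within $O(\log^3 m)$ of the optimum. We then show that $\rho_d=(2^{1/(d+1)}-1)^{-(d+1)}$, the ratio of the penalized best-response algorithm of Brun, Prabhu and Vallet, is the exact threshold for deterministic algorithms when reroutings are amortized. Every larger ratio is achievable with a number of reroutings per flow that depends only on $d$ and the ratio. Every smaller ratio requires polynomially many, even with two candidate paths per flow.

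**Keywords:** best response; single-path routing; dynamic traffic; rerouting; worst-case recourse; competitive ratio

## 1 Introduction

In single-path routing, each traffic demand is assigned to one path so as to minimize a sum of link costs. When these costs model delays, they are non-linear. Brun, Prabhu and Vallet [9] proposed to let each flow minimize its own delay plus a penalty for the delay it causes to others. For polynomial latencies of degree $d$, they proved that the resulting equilibria have worst-case ratio exactly
$$\rho_d=\left(2^{1/(d+1)}-1\right)^{-(d+1)}.$$
They observed that this is much larger than the ratio of unpenalized equilibria [2]. It also exceeds the Bell-number ratio that can be approached by centralized rounding [16].

Their motivation was to adapt the paths of an MPLS network to the current traffic. Traffic changes, however, and moving an established flow disturbs it. Recomputing an equilibrium may move a constant fraction of all flows after a single arrival. This paper asks how good a routing can be maintained when each arrival or departure, called an *update*, may be followed by only a few reroutings.

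Without departures or reroutings, the greedy rule has ratio $\rho_d$ for load balancing, and no deterministic rule does better [4, 10] (see [14] for related best-reply rules). Reassignments improve the makespan when jobs only arrive [13, 15]. With departures, Awerbuch, Azar, Plotkin and Waarts [5] obtain a logarithmic ratio for congestion with logarithmically many reroutings per flow (see also [11, 19]). Constant amortized bounds are known for unit jobs on machines [17], and [7] compares the number of reassignments with that of an offline algorithm. These results do not prevent one update from causing many reroutings. A constant worst-case bound with a polylogarithmic ratio is known for graph orientation [6], where unit jobs choose between two machines. Oblivious routing [18] needs no rerouting, but it is randomized and requires an undirected network with all paths available.

We prove two main results. The first is that **two reroutings per update suffice, in the worst case**, for a ratio that depends only on $d$ (Theorem 1). This holds for arbitrary demands and candidate paths. It also yields a polylogarithmic ratio for congestion, and the optimal M/M/1 cost under a polylogarithmic capacity augmentation. We know of no earlier deterministic guarantee of this kind for general networks.

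The second is that **$\rho_d$ is the exact threshold** for deterministic algorithms with a bounded amortized number of reroutings (Theorems 2 and 3). Thus the ratio found in [9] is the price of stability under changing traffic, whatever deterministic method is used. The two upper bounds come from different algorithms.

Cost levels, lazy deletions and partial rebuilding are borrowed from dynamic set cover [1, 8, 12]. The additional difficulty here is that a flow entering a low level raises the cost of the flows above it. The lower bound starts from the tournament instance used in online load balancing [10]. It is in the spirit of [15], where makespan ratio $\alpha$ is shown to require $n^{\Omega(1/\alpha)}$ amortized reassignments.

Section 2 states the problem and Section 3 describes the algorithms. Section 4 proves their guarantees and the lower bound. Section 5 treats congestion and the M/M/1 cost, and Section 6 concludes.

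## 2 Problem Statement

The network is a directed graph with a set $E$ of $m$ links. Link $e$ has latency $\ell_e(x)=\sum_{j=0}^d a_{e,j}x^j$, where $d\ge1$ and $a_{e,j}\ge0$. For a load vector $y\in\mathbb R_+^E$, put
$$p=d+1,\qquad f_e(x)=x\,\ell_e(x),\qquad F(y)=\sum_{e\in E}f_e(y_e),\qquad N(y)=F(y)^{1/p}.$$
Inequalities, maxima and positive parts of vectors are taken link by link.

The network is initially empty. Flow $i$ arrives with a demand $\lambda_i>0$ and a non-empty set $\Pi_i$ of candidate paths. Its departure time is unknown. After each update, an online algorithm must route every flow present on one of its candidate paths. A *rerouting* is a change in the path of a flow that is present both before and after the update.

An algorithm has *ratio* $\rho$ if its load $y$ satisfies $F(y)\le\rho\,\mathrm{OPT}$ after every update. Here OPT is the least cost of a single-path routing of the flows then present.

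Let $v_{i,\pi}$ be the vector equal to $\lambda_i$ on the links of $\pi$ and to $0$ elsewhere. Against a background load $y$, the penalized cost of [9] is
$$c_i(\pi,y)=F(y+v_{i,\pi})-F(y).$$
We write $h_i(y)=\min_{\pi\in\Pi_i}c_i(\pi,y)$. If $h_i(0)=0$, flow $i$ has a path whose latencies vanish identically. We leave such a flow on that path and ignore it, so we assume $h_i(0)>0$.

## 3 Best-response algorithms

Some rerouting is necessary. If $m^2$ unit flows arrive on $m$ parallel links of latency $x^d$, some $m$ of them share a link. When all the others depart, an algorithm that never reroutes has ratio $m^d$. On the other hand, maintaining an equilibrium requires too much rerouting.

**Example 1.** *Take two parallel links of latency $x$ and $2n$ unit flows. A penalized equilibrium has $n$ flows on each link. If a flow of demand $2n$ arrives and can only use the first link, all unit flows use the second link at equilibrium. Each arrival or departure of the large flow therefore causes $n$ reroutings.*

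The remedy is to let cheap flows ignore expensive ones. Both algorithms give each flow a level $k\in\mathbb Z$ that reflects its cost. A flow responds only to flows of its own level or below.

### 3.1 Two moves per update

Set $\gamma=1/32$, $\beta=\gamma^{-2}$ and $\omega=p^{-2p}$. Let $X_k$ be the load of the flows of level $k$, and let $Y_k=\sum_{j\le k}X_j$. To *place* flow $i$, find the smallest $k$ for which some $\pi\in\Pi_i$ satisfies
$$c_i(\pi,X_k)+\omega\,c_i(\pi,Y_k)\le\beta^k, \tag{1}$$
and give the flow this level and such a path. The smallest $k$ exists because $h_i(0)>0$. With $K$ flows present and all paths available, a placement takes $O(K)$ shortest-path computations.

Each level $k$ has a counter $B_k$, initially zero. An *event* is the placement or removal of a flow. An event at level $j$ adds $\gamma^{k-j}$ to $B_k$ for every $k>j$. Flows are unmarked when placed. The procedure CHECK does the following for every $k$: if $B_k$ exceeds the number of unmarked flows of level $k$, it marks all of them and resets $B_k$ to zero.

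**Algorithm 1** (processing of one update)

1. Place the arriving flow or remove the departing flow. Run CHECK.
2. Repeat twice: if some flow is marked, remove a marked flow of highest level, place it again, and run CHECK.

### 3.2 Partial rebuilding

Fix $\varepsilon\in(0,1]$ and set
$$\tau=(1+\varepsilon)^{1/(2p)},\qquad \xi=(\tau^{1/p}-1)(1-\tau^{-1/(2p)}),\qquad b_r=\frac{\tau^{1-r/2}}{(\tau-1)\,\xi^p}\quad(r\ge0).$$

The second algorithm stores *records*, each consisting of a flow, a path and a level. Each flow present follows the path of its record. The record of a departed flow is kept for a while as a *ghost*.

For this algorithm, $Y_k$ is the load of all records of level at most $k$, ghosts included. We let $W_k$ be the number of flows present whose level is at least $k$. The *entry level* of flow $i$ is the smallest $k$ with $h_i(Y_k)\le\tau^k$. To *enter* a flow is to create a record at its entry level $k$, with a path attaining $h_i(Y_k)$. The counters $B_k$ start at zero.

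**Algorithm 2** (processing of one update)

1. On an arrival, enter the flow. If its level is $j$, add $b_r$ to $B_{j+r}$ for every $r\ge1$.
2. On a departure from level $j$, make the record a ghost and add $b_0$ to $B_j$.
3. If $B_k>W_k$ for some $k$, take the smallest such $k$ and *rebuild from $k$*:
   - erase all records of level at least $k$, and reset $B_j$ for all $j\ge k$;
   - while some flow present has no record, enter one whose entry level is smallest.

## 4 Properties of the algorithms

We use the following facts. Part (b) is essentially the inequality used in the appendix of [9].

**Lemma 1.** *For non-negative vectors:*

*(a) $F(y+v)-F(y)$ is non-decreasing in $y$.*

*(b) $N$ is non-decreasing and $N(y+z)\le N(y)+N(z)$.*

*(c) $F(\max_k y_k)\le\sum_kF(y_k)$.*

*(d) If a routing $(\pi_i^*)$ has load $y^*$ and $N(y)\le a$, then*
$$\sum_i c_i(\pi_i^*,y)\le F(y+y^*)-F(y)\le (a+N(y^*))^p-a^p.$$

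*Proof.* Part (a) follows from the convexity of each $f_e$, and (c) holds link by link. For (b), $N(y)$ is the $p$-norm of the vector with entries $a_{e,j}^{1/p}y_e^{(j+1)/p}$. These entries are non-decreasing and subadditive in $y$, so Minkowski's inequality applies. The first inequality of (d) follows from (a) by adding the flows one at a time. The second follows from (b), because $(x+N(y^*))^p-x^p$ is non-decreasing in $x$. □

### 4.1 Performance guarantee with two reroutings per update

**Theorem 1.** *Algorithm 1 reroutes at most two flows per update. There is an absolute constant $C$ such that, after every update that leaves $K\ge1$ flows present,*
$$F(y)\le\big(Cp\,\min\{p^2,\ p+\log K\}\big)^p\,\mathrm{OPT}.$$

The bound on reroutings holds by construction. To bound the cost, fix the end of the processing of an update and call it *now*. Let $n_k$ be the number of flows now at level $k$.

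The *age* of a past placement at level $j$ is the total amount added to $B_j$ since it was made, disregarding resets. Let $\nu_j$ be the largest integer $\nu\ge0$ such that at least $\nu$ flows now present have had a placement at level $j$ of age at most $5\nu$. Choose $\nu_j$ such flows and call them the *witnesses* of level $j$. A witness may since have moved to another level. Put
$$V_k=\sum_{j\ge k}\nu_j,\qquad S=\sum_k\beta^kV_k .$$

The first step shows that two moves per update always leave enough witnesses.

**Lemma 2.** *For every $k$, we have $n_k\le12V_k$, and the current placement of every flow of level $k$ has age at most $5V_k$.*

*Proof.* A *step* is an execution of line 1, or one *move* of line 2, including its CHECK. Let $s$ be the last instant between steps at which no flow of level at least $k$ was marked. We use the following notation:

- $w_j$ is the number of flows of level $j$ at $s$, and $W=\sum_{j\ge k}w_j$;
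- $T$ is the number of updates after $s$, and $P$ is the number of placements after $s$;
- $\Delta_j$ is the amount added to $B_j$ after $s$, and $\Delta=\sum_j\Delta_j$.

At $s$ we have $B_j\le w_j$. For $j\ge k$, the flows then at level $j$ are unmarked, so they were placed after the last reset of $B_j$. Those placements now have age at most $w_j+\Delta_j$.

We claim that
$$\Delta\le W/9,\qquad T\le5W/9,\qquad P\le5W/3. \tag{2}$$
This is trivial if $s$ is now. Otherwise, let $R$ be the number of moves after $s$ that remove a flow of level at least $k$. Every move after $s$ is of this kind, except possibly the first step after $s$. Each of the $T$ updates is followed by two such moves, so $R\ge2T$.

Hence at most $T+2(R+1)\le\frac52(R+1)$ events occur after $s$. Each adds $1/31$ to the counters in total, so $\Delta\le(R+1)/10$.

Each of the $R$ moves consumes a mark made after $s$ at a level at least $k$, and one such mark remains now. A reset makes fewer marks than the value of the counter it clears. Therefore $R+1\le W+\Delta$, which gives $R+1\le10W/9$. Together with $P\le T+R+1$, this proves (2).

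For $j\ge k$, let $u_j$ be the number of flows that had level $j$ at $s$ and are still present. If $w_j+\Delta_j\le5u_j$, then $\nu_j\ge u_j$. So in all cases $\nu_j\ge u_j-(w_j+\Delta_j)/5$. Summing over $j\ge k$ gives
$$V_k\ge W-T-\frac{W+\Delta}{5}\ge\frac{2W}{9}.$$
Finally, $n_k\le W+P\le8W/3\le12V_k$. The current placements at level $k$ have age at most $w_k+\Delta_k\le10W/9\le5V_k$. □

A placement is *in force* from the moment it is made until the flow is next removed.

**Lemma 3.** *Let $\mathcal P$ be a set of placements at level $j$. Let $z(t)$ be the load of those in force at instant $t$. Then $F(\max_tz(t))\le|\mathcal P|\,\beta^j$.*

*Proof.* Each $f_e(z_e(t))$ starts at zero and increases only at placements in $\mathcal P$. Its maximum is at most the sum of its increases. Just before such a placement we have $z\le X_j$. By Lemma 1(a) and (1), the increases caused by this placement sum to at most $\beta^j$ over all links. □

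**Lemma 4.** *There are vectors $\hat X$ and $\hat Y\ge y$ with $F(\hat X)\le13S$ and $\omega F(\hat Y)\le89S$ such that, for the load $y^*$ of any routing of the flows now present,*
$$S\le2\beta\Big(F(\hat X+y^*)-F(\hat X)+\omega\big[F(\hat Y+y^*)-F(\hat Y)\big]\Big). \tag{3}$$

*Proof.* Let $I_k$ be the time interval that starts just before the earliest placement at level $k$ of age at most $5V_k$, and ends now. It is empty if there is no such placement. It contains the placements that define the witnesses of level $k$. By Lemma 2, it also contains all current placements at level $k$. By the definition of age,
$$\text{at most }5V_k\gamma^{-r}\text{ events occur at level }k-r\text{ during }I_k\qquad(r\ge1). \tag{4}$$

*Changes in the lower levels.* Consider the placements of level below $k$ that begin or end during $I_k$. Let $D_k$ be the maximum over time of the load of those in force. Since $\beta=\gamma^{-2}$, Lemma 3, (4) and Lemma 1(b) give
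$$N(D_k)\le\sum_{r\ge1}(5V_k\beta^k\gamma^r)^{1/p}\le p\,(V_k\beta^k)^{1/p}.$$
Here we used $5^{1/p}<3$ and $\sum_{r\ge1}\gamma^{r/p}\le p/\ln32<p/3$. Put $D=\max_kD_k$. Then $N(D)\le pS^{1/p}$ by Lemma 1(c). Writing $Y_{k-1}$ for the value now, we have
$$Y_{k-1}-D\le Y_{k-1}(t)\le Y_{k-1}+D\qquad(t\in I_k). \tag{5}$$

*The vector $\hat X$.* Put $\hat X=\max_k\max_{t\in I_k}X_{k-1}(t)$. A placement that is in force during $I_k$ either is in force now or ends during $I_k$. By Lemmas 1(c), 2 and 3, and by (4),
$$F(\hat X)\le\sum_k\big(12V_{k-1}+5V_k\gamma^{-1}\big)\beta^{k-1}\le13S .$$

*The vector $\hat Y$.* Order the flows present by level, and by time of placement within a level. Let $z_i$ be the load of the flows preceding $i$, and let $v_i$ be the load of $i$. Suppose $i$ has level $k$ and was placed at instant $t$. Its predecessors of level $k$ were already in place at $t$, so (5) gives $Y_k(t)\ge(z_i-D)^+$. Moreover, $(z_i+v_i-D)^+\le(z_i-D)^++v_i$. Lemma 1(a) and (1) therefore give
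$$F\big((z_i+v_i-D)^+\big)-F\big((z_i-D)^+\big)\le\beta^k/\omega .$$
Summing over $i$ yields $\omega F((y-D)^+)\le\sum_kn_k\beta^k\le12S$. Put $\hat Y=y+D$. Then
$$N(\hat Y)\le N\big((y-D)^+\big)+2N(D)\le(1+2/p)\,p^2(12S)^{1/p}.$$
Hence $\omega F(\hat Y)\le12\exp(2)\,S\le89S$.

*Comparison with $y^*$.* Let $(\pi_i^*)$ be the routing with load $y^*$, and put $g_i=c_i(\pi_i^*,\hat X)+\omega\,c_i(\pi_i^*,\hat Y)$. A witness $i$ of level $j$ was placed at level $j$ during $I_j$. At that instant, (1) failed at level $j-1$ for every path. By (5) and Lemma 1(a), $\beta^{j-1}<g_i$.

The sum of $\beta^j$ over the levels of which $i$ is a witness is thus at most $\beta^2g_i/(\beta-1)$. Consequently
$$S=\frac{\beta}{\beta-1}\sum_j\nu_j\beta^j\le2\beta\sum_ig_i ,$$
and Lemma 1(d) gives (3). □

*Proof of Theorem 1.* Let $y^*$ be optimal and put $a=(89S)^{1/p}$, which is positive by Lemma 2. Since $\omega\le1$, Lemmas 4 and 1(d) give
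$$\frac{a^p}{89}\le4\beta\big[(a+N(y^*))^p-a^p\big].$$
Thus $(1+N(y^*)/a)^p\ge1+1/(356\beta)$, which implies $a\le357\beta p\,N(y^*)$. The first bound follows from $N(y)\le N(\hat Y)\le p^2a$.

For the second bound, let $k^*$ be the highest occupied level. Lemma 3 gives $F(X_k)\le n_k\beta^k$, and $\sum_kn_k\beta^k\le12S$. In particular $\beta^{k^*}\le12S$, so
$$\sum_kF(X_k)\le12S,\qquad F(X_{k^*-r})\le12S\min\{1,K\beta^{-r}\}\quad(r\ge0). \tag{6}$$
Therefore $N(y)\le\sum_kN(X_k)=O(p+\log K)\,a$. □

### 4.2 Performance guarantee with amortized reroutings

**Theorem 2.** *For $\varepsilon\in(0,1]$, Algorithm 2 has ratio $(1+\varepsilon)\rho_d$. At all times, its total number of reroutings is at most $(p/\varepsilon)^{O(p)}$ times the number of arrivals.*

*Proof.* We first show that two invariants hold after every update. If $k_i$ is the level of a flow $i$ that is present, then
$$h_i(Y_k)>\tau^k\ \text{ for all }k<k_i,\qquad\qquad B_k\le W_k\ \text{ for all }k. \tag{7}$$

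The first invariant holds when the record of $i$ is created. Afterwards, $Y_k$ can decrease only in a rebuild from a level at most $k$, and such a rebuild erases that record.

It follows that in a rebuild from $k$, all flows re-enter at levels at least $k$. So $W_j$ is unchanged for $j<k$, and the minimality of $k$ gives the second invariant. Entry levels cannot decrease as records are added. Hence a rebuild creates its records in non-decreasing order of level.

*Reroutings.* A rebuild from $k$ reroutes at most $W_k<B_k$ flows and clears $B_k$. Each flow contributes at most $\sum_{r\ge0}b_r$ to the counters. Since $\ln\tau=\Theta(\varepsilon/p)$ and $\xi=\Theta(\varepsilon^2/p^4)$, this sum is $(p/\varepsilon)^{O(p)}$.

*Decomposition into chains.* Consider the records stored at the end of an update. Write $k(u)$ for the level of record $u$. For a set $Z$ of records, let $y(Z)$ be its load and put $\mu(Z)=\sum_{u\in Z}\tau^{k(u)}$.

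Call $Z$ a *chain* if its levels are non-decreasing in order of creation. When a record $u$ of a chain was created, all its predecessors in the chain were counted in $Y_{k(u)}$. By Lemma 1(a) and telescoping, every chain satisfies
$$F(y(Z))\le\mu(Z). \tag{8}$$

Let $u$ be a stored record created in line 1. Every arrival is followed by a rebuild, possibly an empty one, because $B_k>0=W_k$ for large $k$. Let $q(u)$ be the lowest level from which a rebuild has started since $u$ was created. As $u$ has survived, $r(u)=q(u)-k(u)-1$ is non-negative. For a record created in a rebuild, put $r(u)=0$. Let $Z_r$ be the set of stored records with $r(u)=r$.

We claim that each $Z_r$ is a chain. Let $u,u'\in Z_r$, with $u$ created first.

- If $r\ge1$, then $q(u)\le q(u')$, and so $k(u)\le k(u')$.
- If $r=0$ and $u'$ was created in line 1, then $u$ survived a rebuild from $k(u')+1$. So $k(u)\le k(u')$.
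- If $u'$ was created in a rebuild, then $u$ either survived that rebuild or was created earlier in it. Again $k(u)\le k(u')$.

*Cost.* In this proof, let $S=\sum_i\tau^{k_i}$, where the sum is over the flows present. By (7),
$$\sum_k\tau^kB_k\le\sum_k\tau^kW_k=\frac{\tau}{\tau-1}S=b_0\xi^pS .$$
Each ghost $u$ still contributes $b_0$ to $B_{k(u)}$. For $r\ge1$, each $u\in Z_r$ still contributes $b_r=b_0\tau^{-r/2}$ to $B_{k(u)+r}$, because $k(u)+r<q(u)$. Hence
$$\mu(Z_0)\le(1+\xi^p)S,\qquad \mu(Z_r)\le\xi^p\tau^{-r/2}S\quad(r\ge1).$$

Let $Y\ge y$ be the load of all stored records. By (8) and Lemma 1(b),
$$N(Y)\le S^{1/p}\Big(1+\xi\sum_{r\ge0}\tau^{-r/(2p)}\Big)=(\tau S)^{1/p}.$$
For an optimal load $y^*$, (7) and Lemma 1 give
$$S\le\tau\sum_ih_i(Y)\le\tau\,[F(Y+y^*)-F(Y)].$$
Combining the last two displays, $(1+\tau^{-2})F(Y)\le F(Y+y^*)$. Therefore
$$\big((1+\tau^{-2})^{1/p}-1\big)N(Y)\le N(y^*).$$
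By concavity, $(1+x)^{1/p}-1\ge x(2^{1/p}-1)$ on $[0,1]$. We conclude that
$$F(y)\le F(Y)\le\tau^{2p}\rho_d\,\mathrm{OPT}=(1+\varepsilon)\rho_d\,\mathrm{OPT}.\qquad\square$$

### 4.3 Tightness of the ratio

The following bound places no restriction on running time.

**Theorem 3.** *Let $d\ge1$ and $\rho<\rho_d$. There is $c>0$ such that each of the following holds for arbitrarily large $K$. There is an acyclic network, with all latencies equal to $x^d$ or $0$, in which every deterministic algorithm of ratio $\rho$ can be given an infinite sequence of updates with at most $K$ flows present at a time. On this sequence, the lower limit of the number of reroutings per arrival is at least*

*(a) $K^c$, when each flow comes with two candidate paths;*

*(b) $(\log K)^c$, when each flow may use every path between its endpoints.*

*Proof.* Call a link *costly* if its latency is $x^d$, and *free* otherwise. Choose $L\ge2$ large, and then a small power $\eta$ of $1/2$, so that
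$$\frac{\rho_d}{L}\sum_{j=0}^{L-1}\big((1-\eta)^j-2^{j+1}\eta\big)\big(1-2^{-j/p}\big)^p>\rho. \tag{9}$$
Let $M$ be a large integer and let $\theta\in[1-\eta,1]$.

*Batches.* For $0\le j<L$, batch $j$ consists of $n_j=n_0(\theta/(2M))^j$ flows of demand $2^{j/p}$. Each of them has exactly two available paths. The costly links of such a path form a *segment* of size $M^j$, and the $2n_j$ segments of a batch are pairwise disjoint.

To *register* a batch is to note which segment each of its flows currently uses. These segments are called *registered*, and the others *spare*. We need a network that admits a batch $0$ and has the following property.

> (G) However batch $j<L-1$ is registered, there is a batch $j+1$ each of whose segments is a union of $M$ registered segments of batch $j$.

*The adversary.* It inserts and registers batch $0$. Then, with batches $0,\dots,J$ present, it repeats the following rule.

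- If some batch $j$ has more than $\eta n_j$ flows off their registered segments, it deletes all batches above $j$ and then registers batch $j$ again. We call this a *reset*.
- Otherwise, it inserts a batch $J+1$ given by (G), and then registers it.

We show that the second case cannot occur with $J=L-1$. Suppose that it does. Let $Q_j$ be the union of the spare segments of batch $j$, so that $|Q_j|=n_0(\theta/2)^j$. By (G), the sets $Q_j$ are disjoint. Routing every flow on its spare segment gives
$$\mathrm{OPT}\le\sum_j2^j|Q_j|\le Ln_0 .$$

Each link of $Q_j$ lies on a registered segment of every batch $i<j$. The registered segments that their flows have left contain at most $\sum_i\eta n_iM^i\le2\eta n_0$ links. Every other link of $Q_j$ carries a load of at least
$$\sum_{i<j}2^{i/p}=\rho_d^{1/p}\,(2^{j/p}-1).$$
The cost of the algorithm is therefore at least
$$\rho_d\,n_0\sum_{j<L}(\theta^j-2^{j+1}\eta)(1-2^{-j/p})^p.$$
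By (9), this exceeds $\rho\,\mathrm{OPT}$, a contradiction.

So the process never stops. Only finitely many resets can occur between two insertions, and hence there are infinitely many arrivals. At most $K=2n_0$ flows are present at any time.

A reset of batch $j$ deletes at most $\sum_{i>j}n_i\le n_j/M$ flows. It follows more than $\eta n_j$ reroutings in batch $j$ since that batch was last registered. No rerouting is counted for two resets. The number of reroutings is thus always at least $\eta M$ times the number of departures. Arrivals exceed departures by at most $K$, so the lower limit in the statement is at least $\eta M$.

*The network for (a).* Take $\theta=1$ and $n_0=(2M)^{L-1}$. Put $2n_0$ costly links in series and give each a free bypass. Every set of costly links is then the set of costly links of a path, so (G) holds. For large $M$ we have $\eta M\ge K^{1/L}$.

The network for (b) is constructed in Appendix A. □

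**Corollary 4.** *Consider deterministic algorithms whose amortized number of reroutings per flow is bounded independently of the network and of the traffic. For latencies of degree at most $d$, the infimum of their ratios is exactly $\rho_d$. This holds both with prescribed candidate paths and with all paths available.*

Table 1 compares this threshold with the static guarantees. By Theorem 3(a), a deterministic method that maintains the ratio in either of the last two columns needs polynomially many reroutings per flow on some instances.

**Table 1.** The threshold and two static ratios.

| degree $d$ | threshold $\rho_d$ | unpenalized equilibria [2] | rounding, up to $\varepsilon$ [16] |
|---|---|---|---|
| 1 | 5.83 | 2.62 | 2 |
| 2 | 56.95 | 9.91 | 5 |
| 3 | 780.28 | 47.82 | 15 |

## 5 Congestion and the M/M/1 cost

Suppose now that $m\ge2$ and that link $e$ has capacity $\kappa_e>0$. The *congestion* of a routing is $\max_ey_e/\kappa_e$. Its *M/M/1 cost* is $\sum_ey_e/(\kappa_e-y_e)$, taken to be infinite if some $y_e\ge\kappa_e$. This cost was studied experimentally in [9]. Since the number of moves in Algorithm 1 does not depend on the degree, we may take $p=\lceil\log_2(m+2)\rceil$.

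**Corollary 5.** *Suppose that at most $K$ flows are present at a time. Each of the following can be maintained deterministically with at most two reroutings per update.*

*(a) A routing whose congestion is within $O(\log m\cdot\min\{\log^2m,\log(mK)\})$ of the current optimum.*

*(b) A routing whose M/M/1 cost with capacities $\alpha\kappa_e$ is at most the current optimal cost with capacities $\kappa_e$, where $\alpha=O(\log m\,\log(mK))$.*

*Proof.* For (a), apply Theorem 1 with $f_e(x)=(x/\kappa_e)^p$. Then $N(y)$ lies between the congestion and twice the congestion.

For (b), run Algorithm 1 with
$$f_e(x)=\Big(1+\frac{x}{Qp\kappa_e}\Big)^p-1,\qquad Q=816\beta .$$
We may assume that an optimal load $y^*$ has finite M/M/1 cost. Then $y_e^*<\kappa_e$ for all $e$. The quantity $U=\sum_ey_e^*/\kappa_e$ is at most that cost, and also at most $m$. We have
$$f_e(x+y^*_e)-f_e(x)\le(1+f_e(x))f_e(y_e^*),\qquad f_e(y_e^*)\le\frac{2y_e^*}{Q\kappa_e}.$$
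Thus $F(z+y^*)-F(z)\le\frac2Q(U+F(z))$ for every $z\ge0$. Lemma 4 gives $S\le(2U+102S)/204$, and so $12S\le U\le m$.

Since $f_e(x)\ge x/(Q\kappa_e)$, (6) gives $\sum_ey_e/\kappa_e\le QU$.

Next, $f_e(x)\le m$ implies $x\le Qp\kappa_e$. So by (6), level $k^*-r$ contributes at most $\min\{Qp,\ QmK\beta^{-r}\}$ to $y_e/\kappa_e$. Summing over $r$ gives $y_e/\kappa_e\le\alpha/2$, where
$$\alpha=2Q\big(p\lceil\log_\beta(mK)\rceil+2\big).$$
With capacities $\alpha\kappa_e$, the M/M/1 cost is therefore at most $\frac2\alpha\sum_ey_e/\kappa_e\le U$. □

## 6 Conclusion

For polynomial latencies, two best-response moves after each arrival or departure keep a single-path routing within a factor of the current optimum that depends only on the degree. When reroutings are amortized, the ratio $\rho_d$ of [9] is the exact limit for deterministic algorithms.

We have not determined whether $(1+\varepsilon)\rho_d$ can be reached with a worst-case bound on reroutings, or whether one move per update suffices. Theorem 3 does not cover randomized algorithms on sequences fixed in advance. The constants in the upper bounds are large, and the algorithms have not been evaluated experimentally.

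## References

[1] A. Abboud, R. Addanki, F. Grandoni, D. Panigrahi, and B. Saha, Dynamic set cover: Improved algorithms and lower bounds, Proc STOC, 2019.

[2] S. Aland, D. Dumrauf, M. Gairing, B. Monien, and F. Schoppmann, Exact price of anarchy for polynomial congestion games, SIAM J Comput 40 (2011), 1211–1233.

[3] N. Alon and Y. Roichman, Random Cayley graphs and expanders, Random Structures Algorithms 5 (1994).

[4] B. Awerbuch, Y. Azar, E.F. Grove, M.-Y. Kao, P. Krishnan, and J.S. Vitter, Load balancing in the $L_p$ norm, Proc FOCS, 1995.

[5] B. Awerbuch, Y. Azar, S. Plotkin, and O. Waarts, Competitive routing of virtual circuits with unknown duration, J Comput Syst Sci 62 (2001).

[6] E. Berglin and G.S. Brodal, A simple greedy algorithm for dynamic graph orientation, Algorithmica 82 (2020).

[7] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, Chasing positive bodies, Proc FOCS, 2023; arXiv:2304.01889.

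[8] S. Bhattacharya, M. Henzinger, and D. Nanongkai, A new deterministic algorithm for dynamic set cover, Proc FOCS, 2019.

[9] O. Brun, B.J. Prabhu, and J. Vallet, A penalized best-response algorithm for non-linear single-path routing problems, Networks 69 (2017).

[10] I. Caragiannis, Better bounds for online load balancing on unrelated machines, Proc SODA, 2008.

[11] G. Even and M. Medina, A nonmonotone analysis with the primal-dual approach: Online routing of virtual circuits with unknown durations, arXiv:1304.7687.

[12] A. Gupta, R. Krishnaswamy, A. Kumar, and D. Panigrahi, Online and dynamic algorithms for set cover, Proc STOC, 2017.

[13] A. Gupta, A. Kumar, and C. Stein, Maintaining assignments online: Matching, scheduling, and flows, Proc SODA, 2014.

[14] M. Klimm, D. Schmand, and A. Tönnis, The online best reply algorithm for resource allocation problems, arXiv:1805.02526.

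[15] R. Krishnaswamy, S. Li, and V. Suriyanarayana, Online unrelated-machine load balancing and generalized flow with recourse, Proc STOC, 2023; arXiv:2211.16216.

[16] K. Makarychev and M. Sviridenko, Solving optimization problems with diseconomies of scale via decoupling, J ACM 65 (2018).

[17] S. Phillips and J. Westbrook, Online load balancing and network flow, Proc STOC, 1993.

[18] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, Proc STOC, 2008.

[19] J. Westbrook, Load balancing for response time, J Algorithms 35 (2000).

## A Proof of Theorem 3(b)

We need property (G) in a network where the endpoints of each flow are joined by exactly two paths. The numbers $L$ and $\eta$ are fixed, and $M$ tends to infinity. Put
$$\theta=1-\eta,\qquad H=M^{L-1},\qquad \Gamma=\mathbb F_2^{H^2},\qquad W=|\Gamma|,$$
$$\delta=\frac{\eta(\theta/2)^L}{4M},\qquad \Delta=\lceil4H^2/\delta^2\rceil .$$
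Then $\Delta^{2H}=2^{O(H\log H)}=o(W)$. The second part of the next lemma is the standard argument for random Cayley graphs [3].

**Lemma 5.** *For large $M$, there are elements $s_{l,t}\in\Gamma$, for $1\le l<H$ and $1\le t\le\Delta$, with the following properties.*

*(i) The sums $\sum_ls_{l,t_l}$ are distinct for distinct sequences $(t_l)$.*

*(ii) For every $l$ and all $A,B\subseteq\Gamma$ of size at least $\delta W$, there are $x\in A$ and $t$ with $x+s_{l,t}\in B$.*

*Proof.* Choose the elements independently and uniformly. Property (i) fails with probability at most $\Delta^{2H}/W=o(1)$.

Fix $l$ and a non-trivial character $\chi$ of $\Gamma$. By Hoeffding's inequality, $|\sum_t\chi(s_{l,t})|\ge\delta\Delta$ has probability at most $2\exp(-2H^2)$. By a union bound, with probability $1-o(1)$ this happens for no $l$ and no $\chi$. In that case, Fourier expansion, the Cauchy–Schwarz inequality and Parseval's identity show that the number of pairs $(x,t)$ in (ii) is strictly greater than
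$$\Delta\Big(\frac{|A||B|}{W}-\delta\sqrt{|A||B|}\Big)\ge0.\qquad\square$$

*The network.* There are $H$ layers. Layer $l$ has a costly link $(l,x)$ for each $x\in\Gamma$, and no two costly links share a node. For each $t$, a free link joins the head of $(l,x)$ to the tail of $(l+1,x+s_{l,t})$.

For each pair of costly links in the same layer, add an origin node with free links to their two tails. Also add a destination node with free links from their two heads.

The network is acyclic. By (i), there is at most one path from one costly link to another. Each costly link reaches at most $\Delta^H$ links of a given layer, and is reached from at most $\Delta^H$ links of a given layer.

*The batches.* Divide the layers into consecutive *$j$-blocks* of $M^j$ layers. Batch $j$ has $q_j=(W/2)(\theta/2)^j$ flows in each $j$-block, which is an integer for large $M$. Their segments are paths crossing that block. Thus $n_j=q_jH/M^j$, as required. Batch $0$ is obtained by pairing the links of each layer.

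To prove (G), consider the $M$ consecutive $j$-blocks of a $(j+1)$-block. Each contains $q_j$ disjoint registered segments. At each boundary, take a maximal matching, by free links, between the registered segments on its two sides. By (ii), fewer than $\delta W$ segments are unmatched on each side. Concatenating matched segments gives at least $q_j-M\delta W$ disjoint paths across the $(j+1)$-block.

Say that two of these paths *conflict* if the first link of one reaches the last link of the other. Each path conflicts with at most $2\Delta^H$ others. A maximal collection of disjoint non-conflicting pairs therefore leaves at most $2\Delta^H+1$ paths unpaired. For large $M$,
$$M\delta W+2\Delta^H+1\le\eta q_j .$$
So there are at least $\theta q_j/2=q_{j+1}$ pairs, and we keep exactly that many.

For each pair, create a flow from the origin attached to its two first links to the destination attached to its two last links. By (i) and the absence of conflict, this flow has exactly the two intended paths. This proves (G).

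Finally, $K=2n_0=HW$, so $\log_2K\le2M^{2L-2}$. Hence $\eta M\ge(\log K)^{1/(2L)}$ for large $M$. □
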